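# A short proof of the pointwise bias and variance of the modified gamma kernel density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fauzi and Maesono (2020) estimate a density on $[0,\infty)$ by a ratio $A_h^2/A_{4h}$ of gamma kernel averages. We give a short proof of their main result. Suppose that $h\to0$, $nh\to\infty$, and the density is four times differentiable and positive at the point considered. Then the mean squared error is $O(h^2+n^{-1}h^{-1/4})$ at a fixed $x>0$, and $O(h^2+n^{-1}h^{-3/4})$ when $x=O(h)$. Suitable bandwidths give the rates $n^{-8/9}$ and $n^{-8/11}$. Completing a square replaces the series expansions of the original proof, and no covariance formula is needed. The random denominator, which that proof leaves uncontrolled, is handled by looking at a single observation. The published bias coefficient and boundary remainders are incorrect as printed, and we prove corrected forms.

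## 1 Introduction

Kernel smoothing is a basic way to estimate a density without a parametric model. For nonnegative data, the symmetric kernels of Rosenblatt (1956) and Parzen (1962) lose mass across the origin. Chen (2000) avoided this by using gamma densities as kernels.

Let $X_1,\dots,X_n$ be independent with a common density $f$ on $[0,\infty)$. For a point $x\ge0$ and a bandwidth $h>0$, Fauzi and Maesono (2020), cited below as FM, use the kernel

$$K_h(y)=\frac{y^{k-1}e^{-y/\theta_h}}{\Gamma(k)\,\theta_h^{k}},\qquad k=h^{-1/2},\quad \theta_h=x\sqrt h+h,\quad y>0.$$

Their modified gamma kernel density estimator is

$$\widetilde f(x)=\frac{A_h^2}{A_{4h}},\qquad\text{where}\quad A_h=\frac1n\sum_{i=1}^nK_h(X_i).$$

This ratio is the geometric extrapolation of Terrell and Scott (1980). Hirukawa and Sakudo (2014) and Igarashi and Kakizawa (2015, 2018) studied the same extrapolation for other asymmetric kernels.

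The main result of FM consists of a bias expansion (their Theorem 2.6), a variance expansion (Theorem 2.8), and the resulting orders of the mean squared error (Eq. (21)). Their proof is the only one we know. It has two drawbacks:

- It uses logarithmic, exponential and binomial series, and long gamma function calculations for a variance and a covariance.
- It takes moments of the remainder in an expansion of $1/A_{4h}$. That expansion is not valid when $A_{4h}$ is close to zero, and this event is not examined.

In this article, one algebraic identity replaces the series, and one bound on the height of the kernel replaces the gamma function calculations. To control the denominator, we use the first observation to the right of the kernel's mean. This needs only $nh\to\infty$, and no constant has to be added to the denominator.

Several ingredients are borrowed. Writing $E[A_h]$ as an expectation of $f$ under a gamma law follows Chen (2000) and FM. The linear part of our identity is the linearization of Terrell and Scott (1980), which FM also use. Rosenthal's inequality is a standard tool for gamma kernels; see, for example, Ouimet (2026). Bounding a ratio of sums by the largest ratio of their terms is familiar from kernel regression; see Doukhan and Lang (2009).

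Section 2 states the main result and the two steps leading to it. Section 3, which the main proof does not use, gives the variance constants and justifies our corrections. The proofs are in the appendices and use no result of FM.

## 2 Bias and variance of the modified gamma kernel density estimator

We keep the first two assumptions of FM:

**A1.** $h\to0$ and $nh\to\infty$ as $n\to\infty$.

**A2.** $f$ is three times continuously differentiable and $f^{(4)}$ exists. Derivatives at $0$ are one-sided.

The point $x$ may depend on $n$, subject to the following conditions:

**C1.** $x$ converges to a finite $x_0\ge0$ with $f(x_0)>0$.

**C2.** Either $x=x_0+O(h)$, or $f^{(4)}$ is continuous at $x_0$.

Positivity is implicit in FM, whose bias formula divides by $f(x)$. Condition C2 holds automatically at a fixed *interior point* $x=x_0>0$ and in the *boundary region* $x=O(h)$. Its second alternative covers other moving points.

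Write $J_h=E[A_h]$ and $\|Z\|_p=(E|Z|^p)^{1/p}$. The kernel has mean $m_h=x+\sqrt h$ and standard deviation $s_h=h^{1/4}m_h$. Put

$$v=\frac1{ns_h}=\frac1{nh^{1/4}(x+\sqrt h)}.$$

Thus $v$ has order $n^{-1}h^{-1/4}$ at an interior point and $n^{-1}h^{-3/4}$ in the boundary region. Under A1 and C1 we have $h^{3/4}\le s_h\to0$, so for large $n$

$$n^{-1}\le v\le n^{-1/4}.\tag{1}$$

Finally, define

$$a(t)=f'(t)+\frac{t^2}{2}f''(t),\qquad b(t)=\Big(t+\frac12\Big)f''(t)+t^2\Big(\frac t3+\frac12\Big)f'''(t)+\frac{t^4}{8}f^{(4)}(t).$$

The first step concerns a single kernel average.

**Theorem 2.1** *Under A1, A2 and C1, we have $J_h\to f(x_0)$ and $\|A_h-J_h\|_p=O(\sqrt v)$ for every $p\ge2$. If C2 also holds, then*

$$J_h=f(x)+a(\xi)\sqrt h+b(x_0)h+o(h),\tag{2}$$

*where $\xi=x_0$ if $x=x_0+O(h)$, and $\xi=x$ otherwise.*

The theorem also applies to the bandwidth $4h$. Since $s_{4h}\ge s_h$, the same $v$ can be used. The second step shows that the estimator is nearly linear in the two averages.

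**Theorem 2.2** *Let $\tau=J_h/J_{4h}$. Then*

$$\widetilde f(x)=2\tau A_h-\tau^2A_{4h}+Q,\qquad Q=\frac{(A_h-\tau A_{4h})^2}{A_{4h}}.\tag{3}$$

*Under A1, A2 and C1, we have $\|Q\|_2=O(v)$.*

Taking the mean and variance of Eq. (3) gives the main result.

**Theorem 2.3** *Under A1, A2 and C1,*

$$Var[\widetilde f(x)]=4Var[A_h]+Var[A_{4h}]-4Cov[A_h,A_{4h}]+o(v)=O(v).\tag{4}$$

*If C2 also holds, the remainder $o(v)$ is $O(\sqrt h\,v+v^{3/2})$, and*

$$Bias[\widetilde f(x)]=-2\left[b(x_0)-\frac{a^2(x_0)}{2f(x_0)}\right]h+o(h)+O(v).\tag{5}$$

*In particular,*

$$MSE[\widetilde f(x)]=\begin{cases}O(h^2)+O(n^{-1}h^{-1/4}),& x>0\text{ fixed},\\ O(h^2)+O(n^{-1}h^{-3/4}),& x=O(h).\end{cases}\tag{6}$$

*The choices $h\asymp n^{-4/9}$ and $h\asymp n^{-4/11}$ give $O(n^{-8/9})$ and $O(n^{-8/11})$, respectively.*

**Remark 2.4** Eq. (6) is Eq. (21) of FM, and at an interior point our remainders imply theirs. We differ from their printed formulas in two ways. First, the bias coefficient has $a^2$ in place of $a$, and $b$ has a fourth derivative term. Second, the boundary remainders are measured against $n^{-1}h^{-3/4}$ in place of $n^{-1}h^{-1/4}$. The next section shows that both changes are necessary.

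## 3 Variance constants and examples

The terms in Eq. (4) can be evaluated by treating the kernels as normal densities.

**Theorem 3.1** *Assume A1, A2 and C1. For $i,j\in\{h,4h\}$ and $\sigma^2=s_i^2+s_j^2$,*

$$Cov[A_i,A_j]=\frac{f(x_0)}{n\sigma\sqrt{2\pi}}\exp\left\{-\frac{(m_i-m_j)^2}{2\sigma^2}\right\}+o(v).\tag{7}$$

*Consequently,*

$$\frac{\sqrt\pi\,Var[\widetilde f(x)]}{f(x_0)\,v}\to\begin{cases}2+\dfrac1{2\sqrt2}-\dfrac4{\sqrt6},& x>0\text{ fixed},\\[2ex] 2+\dfrac1{4\sqrt2},& x=O(h).\end{cases}$$

Eq. (7) also corrects Theorem 2.7 of FM. At a fixed $x>0$, the leading term printed there is exponentially small, whereas the covariance is asymptotic to $f(x)v/\sqrt{6\pi}$.

**Remark 3.2** (Bias coefficient) The missing square on $a$ is a misprint, since it is present in FM's proof of their Theorem 2.4. The fourth derivative term comes from the fourth moment of the kernel, which FM omit. As a check, take $f(y)=e^{-y}$ and $x$ fixed. Then

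$$J_h=(1+\theta_h)^{-k}=e^{-x}\left[1+\Big(\frac{x^2}2-1\Big)\sqrt h+\Big(\frac12+x-\frac{x^2}2-\frac{x^3}3+\frac{x^4}8\Big)h+o(h)\right],$$

which agrees with Eq. (2), including the term $x^4/8$.

**Remark 3.3** (Boundary remainders) Take $f(y)=e^{-y}$ and $x=h$, and put $U=A_h-\tau A_{4h}$. Eq. (7) gives $Cov[A_h,A_{4h}]=o(v)$ and $E[U^2]\asymp v$. Theorem 2.1 gives $E[U^2A_{4h}]=O(v)$. By the Cauchy–Schwarz inequality,

$$E[Q]\ge \frac{(E[U^2])^2}{E[U^2A_{4h}]},$$

so $E[Q]\asymp v$. For $h=n^{-2/3}$ the bias therefore has exact order $n^{-1/2}$, while FM's formula would give $O(n^{-2/3})$.

In the same example, $\tau-1\sim\sqrt h$. By Eq. (14) below, the remainder in Eq. (4) equals

$$4(\tau^2-1)Var[A_h]+(\tau^4-1)Var[A_{4h}]-4(\tau^3-1)Cov[A_h,A_{4h}]+O(v^{3/2}).$$

For $h=n^{-4/11}$ this has exact order $n^{-1}h^{-1/4}$, so it is not $o(n^{-1}h^{-1/4})$.

**Remark 3.4** (Scope) Positivity cannot be dropped. If $f(y)=ye^{-y}$ and $x=0$, then $J_h\sim\sqrt h$. Since $Q\ge0$, the bias is at least $J_h^2/J_{4h}\sim\sqrt h/2$.

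Nor does the interior variance order hold whenever $x/h\to\infty$. By Eq. (7), the standard deviation of $A_{4h}$ is asymptotically at most that of $A_h$. The triangle inequality and Eq. (4) then give $Var[\widetilde f(x)]\asymp v$ along every sequence satisfying C1. For $f(y)=e^{-y}$, compactness makes this uniform on $[0,1]$, so

$$\int_0^1Var[\widetilde f(x)]\,dx\asymp n^{-1}h^{-1/4}\log(1/h).$$

Hence the interior rate does not pass to the mean integrated squared error, contrary to a comment after Eq. (21) of FM. We claim no upper bound for the integrated error.

## 4 Conclusion

The modified gamma kernel estimator is a linear statistic plus a nonnegative remainder. Where the density is smooth and positive, and $h\to0$ with $nh\to\infty$, the remainder has $L^2$ norm $O(v)$. The corrected bias and variance expansions, and the pointwise rates of FM, all follow from this fact and the moments of one kernel average.

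In the proofs below, inequalities are asserted for large $n$, and $k$ always denotes $h^{-1/2}$.

## Proof of Theorem 2.1

With $u=y/m_h$, the definition of the kernel and Stirling's formula give

$$K_h(y)=K_h(m_h)\,u^{k-1}e^{-k(u-1)},\qquad K_h(m_h)=\frac{k^ke^{-k}}{\Gamma(k)m_h}\sim\frac1{\sqrt{2\pi}\,s_h}.\tag{8}$$

Thus $K_h(y)\le eK_h(m_h)(ue^{1-u})^{k-1}$. The function $ue^{1-u}$ is at most $1$, and is bounded away from $1$ when $u$ is bounded away from $1$. Since $m_h\to x_0$ and $s_h\ge h^{3/4}$, it follows that for every $\delta>0$

$$\sup_yK_h(y)=O(1/s_h),\qquad \sup_{|y-x_0|>\delta}K_h(y)=o(h).\tag{9}$$

Let $W$ have density $K_h$. Then $W\to x_0$ in probability, because $s_h\to0$. Continuity of $f$, the second bound in Eq. (9) and $\int f=1$ yield

$$\int K_h(y)\,|f(y)-f(x_0)|\,dy\to0.\tag{10}$$

In particular, $J_h\to f(x_0)$.

Rosenthal's (1970) inequality states that, for $p\ge2$ and i.i.d. centered variables $Z_i$,

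$$E\Big|\sum_{i=1}^nZ_i\Big|^p\le C_p\left\{(nE[Z_1^2])^{p/2}+nE|Z_1|^p\right\}.$$

Take $Z_i=K_h(X_i)-J_h$. Since $E[K_h^p(X_1)]\le J_h(\sup K_h)^{p-1}=O(s_h^{1-p})$, we obtain

$$E|A_h-J_h|^p=O(v^{p/2}+v^{p-1})=O(v^{p/2}).$$

Now assume C2, and put $d=x-\xi=O(h)$. The cumulants of $W-\xi$ are $\kappa_1=\sqrt h+d$ and $\kappa_j=(j-1)!\,h^{(j-1)/2}(\xi+\kappa_1)^j$ for $j\ge2$. Up to errors $O(h^{3/2})$, its first four moments are therefore

$$\sqrt h+d,\qquad \xi^2\sqrt h+(2\xi+1)h,\qquad (2\xi^3+3\xi^2)h,\qquad 3\xi^4h.$$

Its sixth moment is $O(h^{3/2})$, because $\kappa_j=O(h^{j/4})$ for each $j$.

Let $P_4$ be the Taylor polynomial of $f$ of degree four at $\xi$. Since $f(\xi)+f'(\xi)d=f(x)+o(h)$ and $b(\xi)\to b(x_0)$, these moments show that $E[P_4(W)]$ equals the right side of Eq. (2).

Given $\eta>0$, Taylor's theorem provides $\delta>0$ and a constant $C_\eta$ such that, for all $y\ge0$,

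$$|f(y)-P_4(y)|\le\eta(y-\xi)^4+C_\eta(y-\xi)^6+f(y)\mathbf 1\{|y-x_0|>\delta\}.$$

For $|y-x_0|\le\delta$, this is the Peano form of the remainder under the first alternative of C2, and the Lagrange form under the second. For other $y$, the sixth power dominates $|P_4|$. Integrating against $K_h$ and using Eq. (9) gives $|J_h-E[P_4(W)]|\le\eta\,O(h)+o(h)$. As $\eta$ is arbitrary, Eq. (2) follows. ∎

## Proof of Theorem 2.2

Almost surely $A_{4h}>0$, and Eq. (3) is checked by expanding the square. To bound $Q$, we first obtain a crude bound for $T=A_h/A_{4h}$.

Choose $c,\delta>0$ such that $f\ge c$ on $[m_{4h},m_{4h}+\delta]$ for large $n$. Let $\Delta$ be the distance from $m_{4h}$ to the first observation in this interval, with $\Delta=\delta$ if there is none. Then $P(\Delta>t)\le e^{-cnt}$ for all $t\ge0$. We claim that

$$T\le n^2e^{\Delta/h}.\tag{11}$$

Suppose that $\Delta<\delta$, so that an observation lies at $m_{4h}+\Delta$. Eq. (8), with bandwidth $4h$ and $u\ge1$, gives

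$$nA_{4h}\ge K_{4h}(m_{4h}+\Delta)\ge K_{4h}(m_{4h})\,e^{-\Delta/\theta_{4h}}\ge e^{-\Delta/h},$$

because $K_{4h}(m_{4h})\to\infty$ and $\theta_{4h}\ge h$. Also $A_h\le\sup K_h\le n$, by Eqs. (9) and (1). This proves the claim in this case.

Suppose instead that $\Delta=\delta$. We have $2\theta_h\le\theta_{4h}\le4\theta_h$ and $\Gamma(k/2)\le\Gamma(k)$. So for every $y>0$, with $w=y/\theta_h$,

$$\frac{K_h(y)}{K_{4h}(y)}\le(4we^{-w/k})^{k/2}\le(4k)^{k/2}\le e^{\delta k^2}=e^{\Delta/h}.$$

The same bound holds for $T$, so Eq. (11) is proved.

Since $\Delta$ is stochastically smaller than an exponential variable with rate $cn$, assumption A1 gives

$$E[e^{8\Delta/h}]\le\Big(1-\frac8{cnh}\Big)^{-1}\to1,\qquad\text{and hence}\qquad\|T\|_8=O(n^2).\tag{12}$$

Now let $U=A_h-\tau A_{4h}$ and $D=\{A_{4h}<J_{4h}/2\}$. By Theorem 2.1, $\tau\to1$, and since $U$ is centered, $\|U\|_4=O(\sqrt v)$. By the same theorem, Markov's inequality and Eq. (1), $P(D)=O(v^{p/2})=O(n^{-p/8})$ for every $p\ge2$.

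We use $Q=U^2/A_{4h}$ outside $D$, and $Q=A_{4h}(T-\tau)^2$ on $D$. The Cauchy–Schwarz inequality and Eq. (12) give

$$\|Q\|_2\le\frac2{J_{4h}}\|U\|_4^2+J_{4h}\|T-\tau\|_8^2\,P(D)^{1/4}=O(v)+O(n^{4-p/32}).$$

With $p=160$, the last term is $O(n^{-1})=O(v)$. ∎

## Proof of Theorem 2.3

Let $L=2\tau A_h-\tau^2A_{4h}$, so that $\widetilde f(x)=L+Q$. Its mean is

$$E[L]=\frac{J_h^2}{J_{4h}}=2J_h-J_{4h}+\frac{(J_h-J_{4h})^2}{J_{4h}}.\tag{13}$$

Under C2, Eq. (2) with bandwidths $h$ and $4h$ gives

$$2J_h-J_{4h}=f(x)-2b(x_0)h+o(h),\qquad J_h-J_{4h}=-a(\xi)\sqrt h+O(h).$$

Substituting these in Eq. (13) and adding $E[Q]=O(v)$ proves Eq. (5).

The variances of $A_h$ and $A_{4h}$ are $O(v)$ by Theorem 2.1. By the Cauchy–Schwarz inequality, their covariance is $O(v)$ and $Cov[L,Q]=O(v^{3/2})$. Therefore

$$Var[\widetilde f(x)]=4\tau^2Var[A_h]+\tau^4Var[A_{4h}]-4\tau^3Cov[A_h,A_{4h}]+O(v^{3/2}).\tag{14}$$

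Since $\tau\to1$, this proves Eq. (4). Under C2 we have $\tau=1+O(\sqrt h)$, which gives the sharper remainder. Adding the squared bias to the variance gives $MSE[\widetilde f(x)]=O(h^2+v)$, and hence Eq. (6). ∎

## Proof of Theorem 3.1

By Eqs. (9) and (10),

$$nCov[A_i,A_j]=\int K_iK_jf-J_iJ_j=f(x_0)\int K_iK_j+o(1/s_h).$$

Putting $u=1+z/\sqrt k$ in Eq. (8) shows that $s_hK_h(m_h+s_hz)$ converges pointwise to the standard normal density. Let $N_i$ be the normal density with mean $m_i$ and variance $s_i^2$. Scheffé's lemma gives $\int|K_i-N_i|\to0$. All these densities are $O(1/s_h)$, so

$$\int K_iK_j=\int N_iN_j+o(1/s_h).$$

The last integral is the normal density with variance $\sigma^2$, evaluated at distance $|m_i-m_j|$ from its mean. This proves Eq. (7).

At a fixed $x>0$, we have $s_{4h}/s_h\to\sqrt2$ and $(m_{4h}-m_h)/s_h\to0$. When $x=O(h)$, these limits are $2\sqrt2$ and $\infty$. Substitution in Eqs. (7) and (4) gives the two constants. ∎
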